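\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\nnz}{nnz}
\newcommand{\amin}{a_{\min}}
\newcommand{\bE}{\mathbf{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Exponential clocks to approximate covering integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Harris \& Srinivasan showed how to round a fractional solution of a covering integer program so that each variable grows in expectation by a factor of at most $1 + \gamma + 10 \ln(1+\sqrt{\gamma})$, while also obeying a deterministic upper bound. Here $\gamma = \ln(\Delta_1+1)/\amin$, where $\Delta_1$ is the largest column sum and $\amin$ is the smallest demand. Their proof analyzes a partial resampling process by a witness-tree argument.

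We give a short, elementary proof of this theorem for all $\gamma > 0$. The algorithm draws one random clock per variable and never resamples. Its analysis is a Chernoff bound whose exponent grows with time. The proof also lowers the constant $10$ to $6$, and gives linear running time in the worst case rather than in expectation.
\end{abstract}

\section{Introduction}
A \emph{covering integer program} (CIP) asks for a vector $x \in \mathbb Z_{\geq 0}^n$ which minimizes a non-negative linear cost subject to the constraints
$$
\sum_i A_{ki} x_i \geq a_k \qquad \text{for $k = 1, \dots, m$.}
$$
We use the standard normalization $A_{ki} \in [0,1]$ and $a_k \geq 1$.\footnote{It is also assumed in the formal statement of the main theorem of \cite{CHS}, their Theorem 3.2. A row with $0 < a_k < 1$ can be normalized by truncating its entries at $a_k$ and dividing by $a_k$; this preserves the integral solutions and does not increase $\gamma$. Some such assumption is necessary: for the single constraint $x_1 \geq a_1$ with $\hat x_1 = a_1 \rightarrow 0$, the first bound in (\ref{chs-eq}) tends to $\ln 2 < 1$.} Set cover is the case in which $A$ is a zero-one matrix and all demands $a_k$ equal one. Allowing $x \in \mathbb R_{\geq 0}^n$ gives the \emph{basic LP}. Our subject is the loss incurred in rounding a solution $\hat x$ of this LP, measured in terms of
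$$
\Delta_1 = \max_i \sum_k A_{ki}, \qquad \amin = \min_k a_k, \qquad \gamma = \frac{\ln(\Delta_1+1)}{\amin}.
$$

The randomized rounding of Raghavan \& Thompson \cite{RT87} scales $\hat x$ up and rounds its entries independently, with a loss that depends on $m$. Srinivasan \cite{Srin06} replaced $m$ by $\Delta_0$, the largest number of non-zero entries in a column. Kolliopoulos \& Young \cite{KY05} extended such bounds to programs with \emph{multiplicity constraints} $x_i \leq d_i$.

Chen, Harris \& Srinivasan \cite{CHS} obtained bounds in terms of the smaller parameter $\Delta_1$. Their main theorem \cite[Theorems 1.1 and 3.2]{CHS} gives an algorithm, running in expected linear time, which always returns a feasible integral $x$ and guarantees
\begin{equation}
\label{chs-eq}
\bE[x_i] \leq \hat x_i \bigl( 1 + \gamma + 10 \ln(1+\sqrt{\gamma}) \bigr), \qquad x_i \leq \Bigl\lceil \hat x_i \cdot \frac{2\gamma}{\ln(1+\gamma)} \Bigr\rceil.
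\end{equation}
The algorithm comes from the partial resampling framework of Harris \& Srinivasan \cite{HS19} for the Lov\'asz Local Lemma.

The simplest earlier approach that we know of is due to Chekuri \& Quanrud \cite{CQ}. Following the alteration method of \cite{Srin01}, they round independently and then repair each violated constraint by solving a knapsack cover problem. This gives the ratio $\gamma + \ln \gamma + O(1)$ for large $\gamma$, and it can be derandomized. However, it does not recover (\ref{chs-eq}) for small $\gamma$. With unit demands and $\Delta_1 \rightarrow 0$, a separate analysis in \cite{CQ} gives $1 + O(\sqrt{\Delta_1 \log(1/\Delta_1)})$, whereas (\ref{chs-eq}) gives $1 + O(\sqrt{\Delta_1})$.

\subsection{Our contributions}
We prove the following slight strengthening of (\ref{chs-eq}), by a single argument for all $\gamma$.

\begin{theorem}
\label{main-thm}
Given any solution $\hat x$ of the basic LP, a randomized algorithm finds, in worst-case linear time, a vector $x \in \mathbb Z_{\geq 0}^n$ with
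$$
\bE[x_i] \leq \hat x_i \bigl( 1 + \gamma + 6 \ln(1+\sqrt{\gamma}) \bigr) \qquad \text{for all $i$.}
$$
With probability one, $Ax \geq a$ and $x_i \leq \bigl\lceil \hat x_i \cdot \frac{2\gamma}{\ln(1+\gamma)} \bigr\rceil$ for all $i$.
\end{theorem}

A different choice of parameters yields the result of \cite[Theorem 1.3]{CHS} on nearly respecting multiplicity constraints.

\begin{theorem}
\label{eps-thm}
For each $\epsilon \in (0,1]$, the two bounds on $x_i$ in Theorem~\ref{main-thm} can be replaced by
$$
\bE[x_i] \leq \hat x_i (1 + \epsilon + 4\gamma/\epsilon), \qquad x_i \leq \lceil (1+\epsilon) \hat x_i \rceil.
$$
\end{theorem}

As in \cite{CHS}, the algorithm never looks at the costs. Each variable $i$ draws a random time $T_i$, and each constraint $k$ rounds variables up in increasing order of $T_i/A_{ki}$ until it is satisfied. Three features keep the proof short.
\begin{enumerate}
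\item A constraint ignores the decisions of all other constraints. Its state at any time is a sum of independent random variables, so there are no resampling histories to enumerate.
\item The exponent in our Chernoff bound grows with time. This one device handles large and small coefficients $A_{ki}$ together, and is the main new idea.
\item The distribution of $T_i$ is defined for every value of $\hat x_i$. There is no separate reduction to the case where all entries of $\hat x$ are small.
\end{enumerate}

Several ingredients are borrowed. Rounding with exponential clocks comes from Buchbinder, Naor \& Schwartz \cite{BNS}; in the set-cover form of that idea, each element chooses the set containing it whose clock rings first. Repairing constraint $k$ at rates proportional to $A_{ki}$ is the idea of \cite{CHS}, and our parameters are adapted from theirs. Repairing each constraint separately is the alteration method of \cite{Srin01, CQ}. We do not revisit the lower bounds or the negative-correlation results of \cite{CHS}.

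\subsection{Outline}
Section~\ref{round-sec} describes the algorithm and analyzes it in terms of two free parameters. Section~\ref{bounds-sec} chooses the parameters and proves Theorems~\ref{main-thm} and \ref{eps-thm}. Appendix~\ref{compare-sec}, which the proofs do not use, relates our steps to those of \cite{CHS, CQ}.

\subsection{Notation}
The indicator of a statement $\mathcal P$ is written $[[\mathcal P]]$. The exponential distribution of rate $f$ is $\text{Exp}(f)$; for $f = 0$ it is concentrated at $\infty$. Linear time means $O(\nnz(A))$, where $\nnz(A)$ counts the non-zero entries of $A$; we discard any zero columns. Elementary operations on reals (including floor, $\exp$ and $\ln$) and uniform random draws have unit cost.

\section{The rounding algorithm}
\label{round-sec}
Fix parameters $\epsilon, \lambda > 0$ and a vector $\hat x \in \mathbb R_{\geq 0}^n$ with $A \hat x \geq a$. For each $i$, define
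$$
z_i = (1+\epsilon) \hat x_i, \qquad f_i = z_i - \lfloor z_i \rfloor, \qquad p_i = \frac{1 - e^{-\lambda f_i}}{1 - e^{-\lambda}} \in [0,1), \qquad q_i = 1 - p_i.
$$
Algorithm~\ref{clocks-alg} rounds each $z_i$ either down or up.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Function{clocks}{$\hat x$, $A$, $a$, $\epsilon$, $\lambda$}
\For{$i = 1, \dots, n$, independently}
\State With probability $p_i$ set $T_i = 0$; otherwise draw $T_i \sim \text{Exp}(f_i)$
\EndFor
\For{$k = 1, \dots, m$}
\State Let $\tau_k$ be the least $t \geq 0$ with $\sum_i A_{ki} \bigl( \lfloor z_i \rfloor + [[T_i \leq A_{ki} t]] \bigr) \geq a_k$ \label{tau-line}
\EndFor
\State \Return $x$, where $x_i = \lfloor z_i \rfloor + [[\, T_i \leq A_{ki} \tau_k \text{ for some $k$} \,]]$
\EndFunction
\end{algorithmic}
\caption{The CLOCKS algorithm}
\label{clocks-alg}
\end{algorithm}

The clock $T_i$ is finite exactly when $z_i$ is not an integer. So the sum in line~\ref{tau-line} is a non-decreasing, right-continuous step function of $t$, which eventually equals $\sum_i A_{ki} \lceil z_i \rceil \geq a_k$. Hence $\tau_k$ exists and is finite. This section proves the following guarantee.

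\begin{theorem}
\label{general-thm}
With probability one, the output of \textup{CLOCKS} satisfies $Ax \geq a$ and $x_i \leq \lceil (1+\epsilon) \hat x_i \rceil$ for all $i$. Moreover,
$$
\bE[x_i] \leq (1+\epsilon) \hat x_i \Bigl( \frac{\lambda}{1 - e^{-\lambda}} + \sum_k A_{ki} \frac{e^{-\lambda \epsilon a_k}}{\epsilon a_k} \Bigr).
$$
\end{theorem}

The main task is to show that $\tau_k$ is small, and we first explain why this is plausible. If the coefficients of constraint $k$ are tiny, then the sum in line~\ref{tau-line} grows very slowly. But then it is also tightly concentrated, and can tolerate a large exponent in the Chernoff bound. The next lemma balances these two effects: whatever the coefficients, waiting for time $t$ allows us to raise the exponent from $\lambda$ to $\lambda + t$.

\begin{lemma}
\label{mgf-lemma}
For any variable $i$, any $s \geq 0$ and any $u \in [0, \lambda + s]$, we have $\bE \bigl[ e^{u (f_i - [[T_i \leq s]])} \bigr] \leq 1$.
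\end{lemma}
\begin{proof}
We drop the subscript $i$. By the definition of $p$ and convexity of the exponential function,
$$
q + p e^{-\lambda} = e^{-\lambda f} \leq (1-f) + f e^{-\lambda}.
$$
Thus $p \geq f$, that is, $q \leq 1 - f$. Using convexity again,
\begin{equation}
\label{convex-eq}
e^{-(1-f)s} \leq e^{-qs} \leq p + q e^{-s}.
\end{equation}
The expectation in the lemma is a convex function of $u$ which equals $1$ at $u = 0$, so it suffices to consider $u = \lambda + s$. Since $\Pr(T > s) = q e^{-fs}$, its value there is
\begin{align*}
q e^{-fs} e^{f(\lambda+s)} + (1 - q e^{-fs}) e^{-(1-f)(\lambda+s)}
&= e^{\lambda f} \Bigl( q + e^{-\lambda} \bigl( e^{-(1-f)s} - q e^{-s} \bigr) \Bigr) \\
&\leq e^{\lambda f} (q + p e^{-\lambda}) = 1,
\end{align*}
where the inequality is (\ref{convex-eq}).
\end{proof}

\begin{lemma}
\label{tail-lemma}
For any constraint $k$, we have $\bE[\tau_k] \leq e^{-\lambda \epsilon a_k} / (\epsilon a_k)$.
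\end{lemma}
\begin{proof}
Fix $t \geq 0$ and let $Y_i = [[T_i \leq A_{ki} t]]$; these variables are independent. If $\tau_k > t$, then $\sum_i A_{ki} (\lfloor z_i \rfloor + Y_i) < a_k$. Subtracting this from $\sum_i A_{ki} z_i \geq (1+\epsilon) a_k$ gives $\sum_i A_{ki} (f_i - Y_i) > \epsilon a_k$. By Markov's inequality,
$$
\Pr(\tau_k > t) \leq e^{-(\lambda+t) \epsilon a_k} \prod_i \bE \bigl[ e^{(\lambda+t) A_{ki} (f_i - Y_i)} \bigr] \leq e^{-(\lambda+t) \epsilon a_k}.
$$
The last step is Lemma~\ref{mgf-lemma} with $s = A_{ki} t$ and $u = (\lambda+t) A_{ki}$; here $u \leq \lambda + s$ because $A_{ki} \leq 1$. Now integrate over $t \geq 0$.
\end{proof}

While constraint $k$ is waiting, it rounds up variable $i$ at rate at most $A_{ki} f_i$. Since $\tau_k$ depends on $T_i$, we spell out the consequence.

\begin{lemma}
\label{rate-lemma}
For any variable $i$ and constraint $k$, we have $\Pr(0 < T_i \leq A_{ki} \tau_k) \leq A_{ki} f_i \, \bE[\tau_k]$.
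\end{lemma}
\begin{proof}
Let $r = A_{ki} f_i$. We may assume $r > 0$, as otherwise the event is impossible. Condition on all clocks other than $T_i$, and let $S = T_i / A_{ki}$, so that $\Pr(S > t) = q_i e^{-rt}$ for $t \geq 0$. Let $\tau' \in [0, \infty]$ be the value that $\tau_k$ would take if $T_i$ were infinite; under our conditioning this is a constant. Clock $i$ can only increase the sum in line~\ref{tau-line}, and it has no effect before time $S$. Hence $\min(S, \tau') \leq \tau_k \leq \tau'$, and
$$
\Pr(0 < S \leq \tau_k) \leq \Pr(0 < S \leq \tau') = r \int_0^{\tau'} q_i e^{-rt} \, dt = r \, \bE[\min(S, \tau')] \leq r \, \bE[\tau_k].
$$
Averaging over the other clocks completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general-thm}]
Constraint $k$ holds because $x_i \geq \lfloor z_i \rfloor + [[T_i \leq A_{ki} \tau_k]]$ for every $i$. We have $x_i \leq \lceil z_i \rceil$ because $T_i = \infty$ when $z_i$ is an integer.

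Let $B_i$ be the expression in large parentheses in the theorem, and note that $B_i \geq \frac{\lambda}{1-e^{-\lambda}} \geq 1$. If $z_i$ is rounded up, then either $T_i = 0$, or $0 < T_i \leq A_{ki} \tau_k$ for some $k$. The first event has probability $p_i \leq \frac{\lambda f_i}{1 - e^{-\lambda}}$. A union bound, with Lemmas~\ref{rate-lemma} and \ref{tail-lemma}, gives
\[
\bE[x_i] \leq \lfloor z_i \rfloor + p_i + f_i \sum_k A_{ki} \bE[\tau_k] \leq \lfloor z_i \rfloor + f_i B_i \leq z_i B_i. \qedhere
\]
\end{proof}

\begin{proposition}
\label{time-prop}
\textup{CLOCKS} can be implemented in worst-case time $O(\nnz(A))$.
\end{proposition}
\begin{proof}
Only line~\ref{tau-line} needs comment; it is a standard weighted selection. Let $b = a_k - \sum_i A_{ki} \lfloor z_i \rfloor$. If $b \leq 0$, then $\tau_k = 0$. Otherwise, give each $i$ with $A_{ki} > 0$ the key $T_i/A_{ki}$ and the weight $A_{ki}$. Then $\tau_k$ is the key at which the cumulative weight, in sorted order, first reaches $b$.

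The median of $N$ keys can be found in $O(N)$ time \cite{BFPRT}. Use it to split the keys into a lower and an upper half, breaking ties by index. If the lower half has weight at least $b$, recurse on it; if not, subtract its weight from $b$ and recurse on the upper half. The last remaining key is $\tau_k$. The sizes decrease geometrically, so the time is linear in the number of non-zero entries of row $k$.
\end{proof}

\section{Bounds in terms of $\gamma$}
\label{bounds-sec}
For both theorems we run CLOCKS with $\lambda \epsilon = \gamma$. Feasibility and running time come from Theorem~\ref{general-thm} and Proposition~\ref{time-prop}, so only the bounds on $x_i$ remain. We have $e^{-\lambda \epsilon a_k} \leq e^{-\gamma \amin} = 1/(\Delta_1+1)$, and thus
$$
\sum_k A_{ki} \frac{e^{-\lambda \epsilon a_k}}{a_k} \leq \frac{\Delta_1}{(\Delta_1+1) \amin} \leq \min(1, \gamma),
$$
using $\amin \geq 1$ and the inequality $\frac{y}{1+y} \leq \ln(1+y)$. So Theorem~\ref{general-thm} gives
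\begin{equation}
\label{gamma-eq}
\bE[x_i] \leq \hat x_i (1+\epsilon) \Bigl( \frac{\lambda}{1 - e^{-\lambda}} + \frac{\min(1,\gamma)}{\epsilon} \Bigr), \qquad x_i \leq \lceil (1+\epsilon) \hat x_i \rceil.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main-thm}]
Take $\lambda = 2 \ln(1+\sqrt{\gamma})$ and $\epsilon = \gamma/\lambda$. From $\frac{y}{1+y} \leq \ln(1+y) \leq y$ we get
$$
\min(1,\gamma) \leq \frac{2\sqrt{\gamma}}{1+\sqrt{\gamma}} \leq \lambda \leq 2\sqrt{\gamma}.
$$
In particular $e^{\lambda} - 1 = \gamma + 2\sqrt{\gamma} \geq \gamma + \lambda$. The two terms in (\ref{gamma-eq}) therefore satisfy
\begin{align*}
(1+\epsilon) \frac{\lambda}{1 - e^{-\lambda}} &= \gamma + \lambda + \frac{\gamma + \lambda}{e^{\lambda} - 1} \leq \gamma + \lambda + 1, \\
(1+\epsilon) \frac{\min(1,\gamma)}{\epsilon} &= \min(1,\gamma) \Bigl( 1 + \frac{\lambda}{\gamma} \Bigr) \leq 2\lambda.
\end{align*}
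Their sum is at most $1 + \gamma + 3\lambda = 1 + \gamma + 6 \ln(1+\sqrt{\gamma})$. Finally, both $\gamma$ and $\lambda$ are at least $\ln(1+\gamma)$, so $1 + \epsilon = 1 + \gamma/\lambda \leq 2\gamma/\ln(1+\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{eps-thm}]
Take $\lambda = \gamma/\epsilon$. Since $\frac{\lambda}{1-e^{-\lambda}} = \lambda + \frac{\lambda}{e^{\lambda}-1} \leq \lambda + 1$, the factor multiplying $\hat x_i$ in the first bound of (\ref{gamma-eq}) is at most $(1+\epsilon)(1 + 2\gamma/\epsilon) \leq 1 + \epsilon + 4\gamma/\epsilon$.
\end{proof}

\appendix

\section{Comparison with partial resampling and alteration}
\label{compare-sec}
CLOCKS can be seen as a continuous-time relative of the algorithm of \cite{CHS} in which the constraints do not interact. The parameters used there correspond to ours through $\sigma = 1 - e^{-\lambda}$ and $\alpha = (1+\epsilon)\lambda/\sigma$. In these terms, the relation $\lambda \epsilon = \gamma$ already appears in the proof of \cite[Theorem 3.5]{CHS}.

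The proof of (\ref{chs-eq}) in \cite{CHS} has three parts. The first bounds the probability of every possible sequence of resampled sets, by an induction over the execution from an arbitrary starting state, and sums over all such sequences (their Section 2.1). Here its role is played by the one-variable Lemma~\ref{mgf-lemma} and Markov's inequality. The second part removes the assumption $\hat x_i \leq 1/\alpha$, by quantizing with two thresholds and comparing a residual instance with the original one (their Section 2.2). We need only set aside integer parts, because the equation $q_i + p_i e^{-\lambda} = e^{-\lambda f_i}$ defines a probability for every $f_i \in [0,1)$. The third part is a calculus estimate of the resulting ratio (their Proposition B.1). It is replaced by the short computation in Section~\ref{bounds-sec}.

In \cite{CQ}, a violated constraint is covered again from scratch when $\Delta_1$ is large. When $\Delta_1$ is small, only the residual demand may be repaired, and the authors note that this complicates the analysis \cite[Remark 2.2]{CQ}. A further adaptation handles $\amin > 1$. In our proof the single quantity $\bE[\tau_k]$ accounts both for the probability of a violation and for the size of the repair, so these cases need not be distinguished. For large $\gamma$ we obtain the same ratio as \cite{CQ}: the second term in the proof of Theorem~\ref{main-thm} is then $1 + \lambda/\gamma = O(1)$, and the total is $\gamma + \ln \gamma + O(1)$. Unlike \cite{CQ}, we do not give a deterministic algorithm.

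\end{document}
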